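# PAC Bounds for Every Transition Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in discounted Markov Decision Processes (MDPs) where the possible transitions are known but their probabilities are not. For every transition graph we determine the minimax number of time-steps at which the learner is not $\epsilon$-optimal, up to logarithms and factors polynomial in the size of the graph. Exactly four rates occur:
$$1,\qquad \frac1{\epsilon(1-\gamma)^2},\qquad \frac1{\epsilon^2(1-\gamma)^2},\qquad \frac1{\epsilon^2(1-\gamma)^3}.$$
A combinatorial condition decides between them, and the cubic rate requires a particular pattern that we call a cliff. On strongly connected graphs one UCRL-style algorithm always attains the correct rate, although recognising the cubic case is NP-complete.

## 1 Introduction

The sample-complexity of a reinforcement learner is the number of time-steps at which its policy is more than $\epsilon$ from optimal. Write $H:=1/(1-\gamma)$. Lattimore and Hutter (2012) proved a bound of
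$$\tilde O\left(\frac{|S\times A|H^3}{\epsilon^2}\log\frac1\delta\right)$$
when each state/action pair has two possible next-states, both known to the learner. Their learner is therefore given a graph, and their lower bound exhibits graphs on which $H^3/\epsilon^2$ is unavoidable. Later work relaxed or removed the assumption (Lattimore and Hutter, 2014; Zhang et al., 2021).

We keep the graph and ask what the sample-complexity is *on that graph*. The answer depends on the hardest kind of region in which the environment can confine the learner.

| Type | Region | Rate |
|---|---|---|
| 0 | deterministic and closed | at most $\lvert S\rvert$ |
| 1 | deterministic, except for random exits | $\rho_1:=H^2/\epsilon$ |
| 2 | random, without a cliff | $\rho_2:=H^2/\epsilon^2$ |
| 3 | with a cliff | $\rho_3:=H^3/\epsilon^2$ |

Informally, a cliff is a cycle from which the learner can slip into a set of states that it may be unable to leave. We prove upper and lower bounds for every graph, with any number of next-states. In particular, no graph has a horizon exponent strictly between two and three. For type 2 graphs with two next-states our upper bound is
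$$\tilde O\left(\frac{|S|^2|A|H^2}{\epsilon^2}\log\frac1\delta\right),$$
which for $H>|S|$ is optimal over that class in all parameters.

The closest earlier improvements on $H^3$ use numerical properties of the transition probabilities. With a simulator, one factor of $H$ can be replaced by a mixing time (Wang et al., 2023), or by a bias span and a transient time (Zurek and Chen, 2024). Zamir et al. (2026) bound online regret by the accumulated variance of the optimal value function, which they control through its span. On graphs of types 1 and 2 the span can be of order $H$. Our bounds nevertheless hold uniformly over all probabilities.

Known graphs have been used in verification to simplify models and confidence intervals (Le Roux and Pérez, 2018; Meggendorfer et al., 2024), but we know of no classification of their sample-complexity. The form of the question is inspired by the classifications of partial monitoring games (Bartók et al., 2014) and feedback graphs (Alon et al., 2015).

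## 2 Notation

**General.** We write $x_+:=\max\{x,0\}$, and $\mathrm{kl}(x,y)$ for the relative entropy of Bernoulli distributions. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Graphs.** A *graph* $G$ consists of finite sets $S$ and $A$ with $|A|\ge2$, a start state $s_1$, and a non-empty set of successors $\Gamma(s,a)\subseteq S$ for each pair. Let $K:=\max_{s,a}|\Gamma(s,a)|$. There is an edge from $s$ to $y$ if $y\in\Gamma(s,a)$ for some $a$. A *bottom component* of $Y\subseteq S$ is a strongly connected component of the subgraph induced on $Y$ that has no edge to the rest of $Y$.

**Markov Decision Process.** An MDP on $G$ has known rewards $r:S\times A\to[0,1]$, a discount $\gamma\in(0,1)$, and an unknown distribution $p_{s,a}$ on each $\Gamma(s,a)$. Zero probabilities are allowed. Unlike in Lattimore and Hutter (2012), rewards may depend on the action.

**Sample-complexity.** A policy $\pi$ maps each history $h_t=(s_1,a_1,\dots,s_t)$ to a distribution on $A$. Its expected discounted reward from time $t$ onwards is $V^\pi(h_t)$, and the optimal value is $V^*(s_t)$. Their difference is the *loss*, and time $t$ is a *mistake* if the loss exceeds $\epsilon$.

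Let $N_G$ be the least integer $N$ such that for every $r$ there is a policy which, for every $p$, makes at most $N$ mistakes with probability at least $1-\delta$. The policy may depend on $G,r,\gamma,\epsilon$ and $\delta$.

## 3 Traps and Cliffs

Two chains illustrate the main distinction. Both have states $1,\dots,n$ with $n\ge3$, and an action *left* that always moves one step down. In the *sticky* chain the action *right* moves up or stays put. In the *slippery* chain it moves up or down. Moves beyond either end stay put.

In both chains a transition of probability $1/H$ can change the value by order $H$. Estimating its effect to accuracy $\epsilon$ then takes about $H^3/\epsilon^2$ samples. In the sticky chain, however, the learner does not need this estimate, because after climbing once it can stay up. In the slippery chain it falls back repeatedly, and must keep deciding whether the climb is worth attempting.

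**Definition 1.** A *trap* is a non-empty $B\subseteq S$ such that $\Gamma(s,a)\cap B\ne\emptyset$ for all $s\in B$ and $a\in A$. A *chamber* is a maximal strongly connected trap. A *cliff* in a chamber $X$ consists of a trap $B\subset X$ and a pair $(s,a)$ with $s\in X\setminus B$, such that $\Gamma(s,a)$ contains

1. a state of $B$, and
2. a state from which $s$ can be reached inside $X\setminus B$ (possibly $s$ itself).

Traps are standard in games on graphs. Chambers are the maximal end components of de Alfaro (1997) with the roles of controller and chance exchanged. The union of two intersecting strongly connected traps is another, so chambers are disjoint. Every bottom component of a trap is a trap.

**Definition 2 (Type).** A chamber $X$ has

- type 3 if it has a cliff;
- type 2 if it has no cliff, but one of its pairs has two successors in $X$;
- type 1 if each of its pairs has exactly one successor in $X$, and some edge leaves $X$;
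- type 0 otherwise.

Let $R_k$ be the smallest set $R\subseteq S$ closed under two rules.

1. If $\Gamma(s,a)\subseteq R$ for some $a$, then $s\in R$.
2. If $X$ is a chamber of type at most $k$ and every edge leaving $X$ ends in $R$, then $X\subseteq R$.

The *type of $G$* is the least $k$ with $s_1\in R_k$.

Build $R_k$ from the empty set by applying one rule at a time. Since chambers are traps, the first rule never adds the first state of a chamber. Thus $R_k$ is an ordered union of *blocks*, each either a whole chamber or a single state outside all chambers. A single-state block has an *escape action* whose successors all lie in earlier blocks. Every edge leaving a chamber block also ends in an earlier block.

**Lemma 3.** *If $Y:=S\setminus R_k$ is non-empty, then it is a trap, and each of its bottom components is a chamber of type greater than $k$. In particular $R_3=S$, so every graph has a type.*

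**Proof.** Closure under the first rule makes $Y$ a trap. A bottom component of $Y$ is a strongly connected trap, so it lies in a chamber $X$. Chambers are added whole, so $X\subseteq Y$ and the component equals $X$. All edges leaving $X$ end in $R_k$. Closure under the second rule then forces its type to exceed $k$. ∎

**Examples.** A strongly connected graph is a single chamber.

- The traps of the sticky chain are the sets $\{1,\dots,j\}$. Each is entered only by a deterministic action, so the type is 2.
- The slippery chain has the cliff $B=\{1\}$, $(s,a)=(2,\textit{right})$, so its type is 3.
- The hard MDP of Lattimore and Hutter (2012) has a cliff at $\oplus$ with $B=\{0\}$.
- A start state with one action that loops, and another that either loops or enters a sink, gives type 1.

## 4 The Algorithm

The algorithm takes escape actions outside the chambers. Inside a chamber it runs a version of UCRL (Strehl and Littman, 2008; Jaksch et al., 2010) that regards leaving as the best possible outcome.

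For a chamber $X$, let $M_X$ be the MDP on $X\cup\{\top\}$ obtained by redirecting every transition that leaves $X$ to an absorbing state $\top$ with reward $1$. When working in $M_X$ we use $p$ and $\Gamma$ for the redirected transitions. Define
$$L:=\log\frac{2176K^2|S\times A|H^3}{\epsilon^2\delta},\qquad \beta:=4KL,$$
and let $m$ be the least power of two with $m\ge68\beta H^3/\epsilon^2$.

Let $n(s,a)$ be the largest element of $\{0,1,2,4,\dots,m\}$ not exceeding the number of plays of $(s,a)$ so far. Let $\hat p_{s,a}$ be the empirical distribution of its first $n(s,a)$ outcomes. The confidence set $\mathcal P(s,a)$ consists of the distributions $q$ on $\Gamma(s,a)$ with
$$\left|\sqrt{q(y)}-\sqrt{\hat p_{s,a}(y)}\right|\le\sqrt{L/n(s,a)}\qquad\text{for all }y.$$
There is no constraint when $n(s,a)=0$.

**Algorithm 1.** Let $k$ be the type of $G$, and fix the blocks of $R_k$. At each time $t$:

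1. If $s_t$ is outside all chambers, take its escape action.
2. If $s_t$ lies in the chamber $X$, solve
$$\tilde V(\top)=H,\qquad \tilde V(s)=\max_a\Big[r(s,a)+\gamma\max_{q\in\mathcal P(s,a)}q\cdot\tilde V\Big]\quad(s\in X).$$
Let $\mu(s)$ be a maximising action, with ties broken in a fixed order, and play $\mu(s_t)$.

The equation has a unique solution by contraction, and $0\le\tilde V\le H$. The algorithm stays in $R_k$ and never returns to a block it has left. It therefore takes at most $|S|$ escape actions.

## 5 Upper PAC Bounds

Set $F:=0$ if $G$ has type 1, $F:=\min\{2|S|,H\}$ if it has type 2, and $F:=H$ if it has type 3.

**Theorem 4.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. If $G$ has type 0, then Algorithm 1 makes at most $|S|$ mistakes. Otherwise, with probability at least $1-\delta$, its number of mistakes is*
$$O\left(K|S\times A|\,\frac{H^2}{\epsilon}\Big(1+\frac F\epsilon\Big)\log\frac{2H}\epsilon\,\log\frac{|S\times A|H}{\epsilon\delta}\right).$$

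The rate for type 3 is that of Lattimore and Hutter (2012, 2014). The new cases are types 1 and 2.

**Proof overview.**

1. With high probability the confidence sets contain the truth, so $\tilde V$ is optimistic.
2. Without a cliff, $\tilde V=u+g$, where $u$ has range at most $2|S|$, and $g$ decreases in expectation only where the Bellman error exceeds $1$.
3. The variance of $u$ accumulates at rate $O(|S|)$ instead of $O(H)$. The variance of $g$ telescopes, so it does not grow with time.
4. Time is cut into phases, each containing $O(H^2/\epsilon)$ mistakes, and we count the phases.

**Episodes and phases.** An *episode* is a maximal interval of time spent in one chamber during which no $n(s,a)$ changes. Both $\tilde V$ and $\mu$ are constant in an episode. The episode is *good* if $p_{s,a}\in\mathcal P(s,a)$ for all pairs of that chamber.

Let $\Theta:=\beta H(5+12F/\epsilon)$. Since $\Theta\le17\beta H^2/\epsilon$,
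$$\Theta/m\le\epsilon/(4H).\tag{1}$$
Write $n(s):=\max\{1,n(s,\mu(s))\}$. The *cost* of a step at $s$ is
$$c(s):=\begin{cases}\min\{H,\Theta/n(s)\}&\text{if }n(s)<m,\\0&\text{if }n(s)=m\text{ or }s=\top.\end{cases}$$

Each episode is cut into consecutive *phases*. A phase ends as soon as the episode ends, its total cost reaches $H$, or it contains $N_0:=\lceil52H^2/\epsilon\rceil$ mistakes. A phase with $N_0$ mistakes is *full*. Every phase costs at most $2H$.

**Analysis.** We first derive the theorem from three lemmas.

**Lemma 5.** *With probability at least $1-\delta/2$, every episode is good.*

**Lemma 6.** *The number of phases that are not full is at most a deterministic quantity*
$$Q=O\big(\beta|S\times A|(1+F/\epsilon)\log(2H/\epsilon)\big).$$

**Lemma 7.** *Given the history at the start of a phase in a good episode, the expected number of mistakes in that phase is at most $13H^2/\epsilon$.*

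**Proof of Theorem 4.** A chamber of type 0 is closed and deterministic, so the algorithm is optimal there. This settles type 0.

For the other types, Lemma 7 and Markov's inequality show that a phase in a good episode is full with conditional probability at most $1/4$. Form a product over these phases, with a factor $2$ for each full phase and $2/3$ for each other phase. It is a supermartingale because $\frac14\cdot2+\frac34\cdot\frac23=1$.

Let $Z$ count the full phases in good episodes. Lemma 6 and monotone convergence give $\mathbf E2^Z\le(3/2)^Q$. Hence $Z\le Q+\log_2(2/\delta)$ with probability at least $1-\delta/2$. By Lemma 5, with probability at least $1-\delta$ there are at most
$$|S|+N_0\big(2Q+\log_2(2/\delta)\big)$$
mistakes. ∎

**Proof of Lemma 5.** The constraints are vacuous when $n(s,a)\le L$. There are at most $m/L\le544KH^3/\epsilon^2$ powers of two in $(L,m]$. By Fact 14, the constraint for a given pair, successor and sample size fails with probability at most $2e^{-L}$. A union bound and the definition of $L$ give the claim. ∎

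**Proof of Lemma 6.** A phase that is not full either is the last of its episode or costs at least $H$. There are at most $|S|+|S\times A|(1+\log_2m)$ episodes, and $\log m=O(\beta\log(2H/\epsilon))$.

A pair is played at most once with $n(s,a)=0$, and at most $2^j$ times with $n(s,a)=2^j<m$. Its total cost is therefore at most
$$H+\sum_{j:2^j<m}\min\{2^jH,\Theta\}=O\big(\Theta\log(2mH/\Theta)\big).$$
Finally use $mH/\Theta\le28H^3/\epsilon^2$, sum over pairs, and divide by $H$. ∎

**Weights and variances.** Fix a good episode in $X$, and let $P$ be the transition matrix of $\mu$ in $M_X$. For a function $f$ on $X\cup\{\top\}$ write
$$Wf:=\sum_{j\ge0}\gamma^jP^jf,\qquad \operatorname{Var}f:=Pf^2-(Pf)^2.$$
If $0\le f\le C$, then $f^2-(Pf)^2\le2C(f-Pf)_+$, so
$$\operatorname{Var}f\le Pf^2-f^2+2C(f-Pf)_+.\tag{2}$$
This is the telescoping behind the usual total variance bound (Sobel, 1982).

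Following Simchowitz and Jamieson (2019), define the *surplus*
$$b(s):=\tilde V(s)-r(s,\mu(s))-\gamma P\tilde V(s).$$
Since the episode is good, $0\le b\le H$. Also $Wb=\tilde V-V^\mu_{M_X}\le H$, and every pair satisfies
$$\tilde V(s)\ge r(s,a)+\gamma p_{s,a}\cdot\tilde V\ge p_{s,a}\cdot\tilde V-1.\tag{3}$$
Extended by $H$ outside $X$, the function $\tilde V$ is thus a supersolution of the true Bellman equation. Hence $\tilde V\ge V^*$ on $X$. By Lemma 16, on $X$ we have
$$b\le2\sqrt{\beta\operatorname{Var}\tilde V/n}+\beta H/n.\tag{4}$$

The next lemma is the only place where the absence of cliffs is used. It is proved in Appendix C.

**Lemma 8 (Decomposition).** *Let $X$ be a chamber without a cliff. Suppose $f:X\cup\{\top\}\to[0,H]$ satisfies $f(\top)=H$ and $p_{s,a}\cdot f\le f(s)+1$ for all pairs of $M_X$. Then $f=u+g$ with $0\le u\le\min\{2|S|,f\}$, and for all pairs*
$$p_{s,a}\cdot u\le u(s)+1,\qquad g(s)-p_{s,a}\cdot g\le\big(f(s)-p_{s,a}\cdot f-2\big)_+.$$

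We use it to bound the surplus by a harmless part and a part paid for by the costs.

**Lemma 9.** *In a good episode there are functions $e$ and $\phi$, with $0\le e\le b$ and $0\le\phi\le H/2$, such that*
$$Wb\le\epsilon/2+We\qquad\text{and}\qquad e\le P\phi-\phi+2c.$$

**Proof.** Suppose first that $G$ has type 2 or 3. For type 2, no chamber in $R_2$ has a cliff, so by (3) we may apply Lemma 8 to $\tilde V$. For type 3 put $u:=\tilde V$ and $g:=0$. Since $\tilde V-P\tilde V\le1+b$, in both cases
$$0\le u\le F,\qquad Pu\le u+1,\qquad 0\le g\le H,\qquad g-Pg\le(b-1)_+.$$

Apply (2) to $v:=F-u$ to get $\operatorname{Var}u\le Pv^2-v^2+2F$. Moreover
$$W(Pv^2-v^2)=-v^2+(1-\gamma)WPv^2\le F^2.$$
Therefore $W\operatorname{Var}u\le3FH$. Define
$$\alpha:=\frac{\epsilon\operatorname{Var}u}{12FH}+\frac\epsilon{4H},\qquad e:=(b-\alpha)_+.$$
Then $W\alpha\le\epsilon/2$, which gives the first claim.

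In (4), use $\sqrt{\operatorname{Var}\tilde V}\le\sqrt{\operatorname{Var}u}+\sqrt{\operatorname{Var}g}$ and apply the AM–GM inequality to each term. This gives
$$b\le\frac{\epsilon\operatorname{Var}u}{12FH}+\frac{\operatorname{Var}g}{4H}+\frac\Theta n.$$
Together with (1) and $e\le H$, it yields $e\le\operatorname{Var}g/(4H)+c$.

Now $\alpha\le1$, so $g-Pg\le(b-1)_+\le e$. Applying (2) to $g$,
$$e\le\frac{Pg^2-g^2}{4H}+\frac e2+c.$$
The second claim follows with $\phi:=g^2/(2H)$. At $\top$ both sides are zero.

If $G$ has type 1, then each pair has only one successor in $X$, so $\operatorname{Var}\tilde V(s)\le H^2P(s,\top)$ on $X$. Put $e:=(b-\epsilon/(4H))_+$, which satisfies the first claim. Then (4) and (1) give
$$e\le\frac{\operatorname{Var}\tilde V}{4H}+c\le P\phi-\phi+c,$$
where $\phi$ equals $H/4$ at $\top$ and zero elsewhere. ∎

**Proof of Lemma 7.** Let the phase occupy $t_0\le t<\sigma$, and let $\tau\ge\sigma$ be the first time after the episode. Both are stopping times, possibly infinite. We condition on $h_{t_0}$ and read states outside $X$ as $\top$.

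The algorithm follows $\mu$ until $\tau$, so for $t_0\le t<\sigma$,
$$V^\pi(h_t)\ge V^\mu_{M_X}(s_t)-H\,\mathbf E[\gamma^{\tau-t}\mid h_t].$$
Let $z:=We$, so that $0\le z\le Wb\le H$. By optimism and Lemma 9,
$$V^*(s_t)-V^\pi(h_t)\le\epsilon/2+z(s_t)+H\,\mathbf E[\gamma^{\tau-t}\mid h_t].\tag{5}$$
The sum of the last term over the phase has expectation at most $H^2$.

Since $z=e+\gamma Pz$, we have
$$z/H=e+\gamma(Pz-z)\le2c+P\psi-\psi,\qquad \psi:=\phi+\gamma z\in[0,3H/2].$$
The phase costs at most $2H$. Optional stopping at $\min\{\sigma,T\}$, followed by $T\to\infty$, gives
$$\mathbf E\sum_{t_0\le t<\sigma}z(s_t)\le H(4H+3H/2).$$
The last two terms of (5) thus have expected total at most $13H^2/2$. At every mistake they add up to more than $\epsilon/2$. ∎

## 6 Recognising Cliffs

On a strongly connected graph there is only one block, so Algorithm 1 runs without knowing the type. This matters because the type is hard to compute. Tsitsiklis (2007) proved a similar result for the unichain condition.

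**Theorem 10.** *Deciding whether a strongly connected graph with $|A|=K=2$ has type 3 is NP-complete.*

**Proof.** A cliff can be checked in polynomial time. For hardness, take a 3-CNF formula. Create a state for each literal and two states $C_j,C_j'$ for each clause. Index clauses and variables cyclically.

The first action leads from $C_j$ to $C_{j+1}$, and from every other state to $C_1$. The successors of the second action are:

- at $C_j$, the state $C_j'$ and the first literal of clause $j$;
- at $C_j'$, the other two literals of clause $j$;
- at a literal of variable $i$, both literals of variable $i+1$.

This graph is strongly connected. Every trap contains all the $C_j$, hence a literal of each clause, and hence a literal of each variable. A cliff gives a cycle outside its trap. That cycle consists of literals and passes through every variable. The trap then contains exactly one literal of each variable, and these form a satisfying assignment.

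Conversely, take a satisfying assignment. The true literals, all the $C_j$, and those $C_j'$ with a true successor form a trap. The false literals form a cycle outside it, and the second action at any of them gives a cliff. ∎

## 7 Lower PAC Bounds

We now show that the rate of Theorem 4 is necessary on every graph. The bounds apply to all policies, including randomised ones.

**Theorem 11.** *Let $G$ have type $k\ge1$. If $\gamma\ge1/2$, $\epsilon\le1/(1280|S|^2)$ and $\delta\le1/8$, then*
$$N_G=\Omega\left(\frac{\rho_k}{|S|^2}\log\frac1\delta\right).$$

The extra factor $|S|$ in the upper bound for type 2 is also necessary in the worst case.

**Theorem 12.** *Let $n\ge2$ be a power of two and $|A|\ge2$. There is a strongly connected graph of type 2 with $K=2$ and $|S|=4n-1$ such that, for $H\ge4n$, $\epsilon\le1/160$ and $\delta\le1/8$,*
$$N_G=\Omega\left(\frac{|S|^2|A|H^2}{\epsilon^2}\log\frac1\delta\right).$$

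Both proofs are in Appendix A.

**Counter-examples.** Since the graph is given, we cannot design a convenient one. Instead we choose a value function first and derive the rewards from it. The rewards steer the learner towards certain states, called *gates*, where two actions are tied. One of the two, the *test*, has a random outcome. Perturbing its probability up or down changes its advantage by about $\epsilon/H$, which adds up to about $\epsilon$ over one horizon.

**Intuition.** The learner keeps making mistakes until it knows the sign of the perturbation. Ignoring factors of $|S|$, the graph offers three kinds of test.

| Type | Probability | Value at stake | Perturbation | Information per test |
|---|---|---|---|---|
| 1 | $\epsilon/H^2$ | $H$ | $\epsilon/H^2$ | $\epsilon/H^2$ |
| 2 | $1/2$ | $1$ | $\epsilon/H$ | $\epsilon^2/H^2$ |
| 3 | $1/H$ | $H$ | $\epsilon/H^2$ | $\epsilon^2/H^3$ |

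In the last case the test is an attempt to climb out of a trap. The cliff brings the learner back after each success.

## 8 Conclusion

**Summary.** Every transition graph has one of four sample-complexity rates, and Definition 2 says which. On a strongly connected graph the third power of the horizon is needed exactly when there is a cliff. Large spans and slow mixing do not suffice to produce it.

**Limitations.** For an individual graph the bounds differ by a polynomial in its size. The lower bounds use action-dependent rewards and at least two actions per state, with separately unknown probabilities. Restricting these can make a graph easier. For instance, with state rewards the two-state sticky chain needs no learning. On graphs that are not strongly connected, Algorithm 1 may give up reward to reach an easier region, which the mistake count permits.

**Running time.** Algorithm 1 needs one extended value iteration per episode, and so $O(|S\times A|\log m)$ in total. On graphs with several chambers it must also identify the cliffs beforehand, which is NP-hard.

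## A Proof of Lower PAC Bounds

Assume the conditions of Theorem 11 and put $\xi:=10|S|\epsilon/H$. A graph of positive type has $|S|\ge2$, so $\xi\le1/512$.

**Tied MDPs.** A *tied MDP* consists of transition probabilities $p$ on $G$, a set of states that contains $s_1$ and is closed under $p$, and a function $V$ on that set. We ignore all other states. Some states are *gates* and some pairs are *admissible*, subject to the following conditions.

**(T1)** The quantity $D(s,a):=V(s)-\gamma p_{s,a}\cdot V$ is at least $1/4$ for every pair, and at most $1$ for admissible pairs.

**(T2)** A gate has two admissible actions, and every other state has one. One admissible action at each gate $x$ is its *test*. It leads to a state $x^+$ with probability $q_x$ and otherwise to a state $x^-$, where $J_x:=V(x^+)-V(x^-)\ge1/8$.

Let $r:=D$ on admissible pairs and $r:=0$ elsewhere. Put $\theta_x:=\xi/(\gamma J_x)\le16\xi$. Define $M_+$ and $M_-$ by replacing every $q_x$ with $q_x+\theta_x$ and $q_x-\theta_x$ respectively. These numbers must lie in $[0,1]$, and we require two further conditions.

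**(T3)** In $M_-$, from every reachable state, admissible actions lead to a gate with positive probability.

**(T4)** In $M_+$, playing the test at $x$ and then admissible actions returns to $x$ within $|S|$ steps with probability at least $1-2/H$.

**Lemma 13.** *If $G$ carries a tied MDP, then*
$$N_G\ge\frac{\log(1/(4\delta))}{2\max_x\mathrm{kl}(q_x-\theta_x,q_x+\theta_x)}.$$

**Proof.** Fix a policy $\pi$ and a history $h$ ending in $s$. In $M_\pm$, let $T_\pm$ be the expected discounted number of tests from $h$ onwards. Let $I_\pm\ge0$ be the expected discounted sum of $D$ over inadmissible plays. Telescoping $V$ gives
$$V^\pi_\pm(h)=V(s)\pm\xi T_\pm-I_\pm.\tag{6}$$
An admissible policy that never tests has value $V$. So the loss in $M_-$ is at least $\xi T_-+I_-$.

Call $h$ *critical* if $s$ is a gate, or if $\pi(h)$ gives inadmissible actions probability greater than $1/2$. We claim that every critical history is a mistake in $M_-$ or in $M_+$. In the second case this is immediate, since $I_-\ge1/8>\epsilon$.

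Suppose $s$ is a gate. By (T4), the admissible policy that always tests has, in $M_+$, an expected discounted number of tests at least
$$\frac1{1-\gamma^{|S|}(1-2/H)}\ge\frac H{|S|+2}\ge\frac H{2|S|}.$$
By (6), the loss of $\pi$ in $M_+$ is at least $\xi(H/(2|S|)-T_+)$.

Couple the runs of $\pi$ from $h$ in the two MDPs. They separate with probability at most $32\xi$ per step, so
$$|T_+-T_-|\le32\xi\sum_{j\ge0}j\gamma^j\le32\xi H^2\le\frac H{4|S|}.$$
The two losses therefore sum to at least $\xi H/(4|S|)>2\epsilon$, which proves the claim.

At a non-critical history the unique admissible action has probability at least $1/2$. By (T3), in $M_-$ a critical history occurs within the next $|S|$ steps with probability bounded away from zero. Hence there are almost surely infinitely many.

Suppose that in each MDP, $\pi$ makes at most $N$ mistakes with probability at least $1-\delta$. Let $\sigma$ be the time of the $(2N+1)$th critical history. Let $E$ be the event that $\sigma<\infty$ and at least $N+1$ of these histories are mistakes in $M_+$. Then $\mathbf P_+(E)\le\delta$, and by the claim $\mathbf P_-(E^c)\le\delta$.

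At most $2N$ tests are played before $\sigma$. Fact 15 gives
$$2\delta\ge\tfrac12\exp\big(-2N\max_x\mathrm{kl}(q_x-\theta_x,q_x+\theta_x)\big),$$
which rearranges to the result. ∎

**Proof of Theorem 11.** Let $Y:=S\setminus R_{k-1}$, which contains $s_1$. By Lemma 3 it is a trap whose bottom components $X_i$ are chambers of type at least $k$. We construct a tied MDP whose tests all have relative entropy $O(|S|^2/\rho_k)$. This suffices by Lemma 13, because $\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

**Type 3.** Choose a cliff in each $X_i$, with trap $B_i$ and pair $(v_i,a_i)$. Let $U$ be the set of states that can reach some $v_i$ inside $Y\setminus\bigcup_jB_j$, and let $B:=Y\setminus U$. Each cliff pair has a successor in $U$ and a successor in $B$.

The set $B$ is a trap. Indeed, each $B_i$ is a trap contained in $B$. Any other state of $B$ has no edge into $U$, while each of its actions has a successor in $Y$.

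Every bottom component $C$ of $B$ has an edge into $U$. Otherwise it would be a bottom component of $Y$, and would contain some $v_i\in U$. Choose one such edge for each $C$. Its source is a gate $x$, its action is the test, and its endpoint is $x^+$. Since $C$ is a trap, the test also has a successor $x^-\in C$.

Define transitions and admissible actions on $Y$ as follows.

- Each test has $q_x:=1/H$. A second action at $x$ is admissible and moves deterministically to a state of $C$.
- Each cliff pair is admissible. It moves to a fixed successor in $B$ with probability $1/H$, and otherwise to a fixed successor in $U$.
- Elsewhere in $U$, the admissible action deterministically follows a shortest path in $U$ to the states $v_i$.
- Elsewhere in $B$, it deterministically follows a shortest path in $B$ to the gates.
- Each inadmissible pair moves deterministically within $Y$, and within $B$ if it starts there.

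Let $V:=H/2$ on $B$ and $V:=5H/8$ on $U$. Then $D=1/2-\gamma/8$ at tests and $D=5/8+\gamma/8$ at cliff pairs. Other admissible pairs have $D\in\{1/2,5/8\}$. Inadmissible pairs never increase $V$, so they have $D\ge1/2$. This gives (T1).

We have $J_x=H/8$ and $\theta_x\le16\xi/H\le1/(32H)$, so (T2) holds and the perturbed probabilities are valid. Admissible actions lead from $U$ to $B$ with positive probability, and from $B$ to a gate, which is (T3). From $x^-$ they stay in $C$ and reach its only gate $x$, which gives (T4).

Finally, the inequality $\mathrm{kl}(y,z)\le(y-z)^2/(z(1-z))$ gives
$$\mathrm{kl}(q_x-\theta_x,q_x+\theta_x)=O(H\theta_x^2)=O(|S|^2\epsilon^2/H^3).$$

**Type 2.** Each $X_i$ has a pair with two distinct successors $x^+,x^-\in X_i$. Make its state $x$ a gate and its action the test, with $q_x:=1/2$. A second action at $x$ is admissible and moves deterministically within $X_i$. At other states of $Y$ the admissible action deterministically follows a shortest path in $Y$ to the gates. All remaining pairs move deterministically within $Y$.

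Let $V:=H/2+1/8$ at the states $x^+$, and $V:=H/2$ elsewhere in $Y$. Then $3/8\le D\le5/8$ and $J_x=1/8$, so (T1) and (T2) hold. Condition (T3) holds by construction. Condition (T4) holds with probability one, since a path in $Y$ cannot leave $X_i$. Each test has relative entropy $O(\xi^2)=O(|S|^2\epsilon^2/H^2)$.

**Type 1.** Use the construction for type 2, except in those $X_i$ that have type 1. Such a chamber has a pair with a successor $x^+\in R_0$ and a successor $x^-\in X_i$. Take this pair as its test.

Let $V:=H/2$ on these chambers and $V:=5H/8$ on $R_0$. Every state of $R_0$ has an edge into $R_0$, and its admissible action follows such an edge deterministically. Its other actions have arbitrary transitions on $G$. Since $5H/8$ is the maximum of $V$, condition (T1) holds on $R_0$.

The new tests have $J_x=H/8$. Set $q_x:=\theta_x\le16\xi/H$, so that $D=1/2-\xi$. In $M_-$ these tests never leave $Y$, which gives (T3). In $M_+$ they leave with probability $2\theta_x\le2/H$, which gives (T4).

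Their relative entropy is $\mathrm{kl}(0,2\theta_x)\le4\theta_x=O(|S|\epsilon/H^2)$. Both kinds of test therefore have relative entropy $O(|S|^2/\rho_1)$. ∎

**Proof of Theorem 12.** Take a complete binary tree with $n$ leaves, whose root is $s_1$. At internal nodes the first action moves left and the others move right. Add two deterministic paths of $n$ states, each leading back to the root. The reward is $1$ on the first path and $0$ everywhere else. Each of the $n|A|$ pairs at the leaves is an *arm*, whose two successors are the starts of the paths.

Every cycle passes through the root, and every trap contains a cycle. So no cycle avoids a trap, and the type is 2.

An arm is pulled once every $\ell:=n+1+\log_2n\le2n$ steps, and $\gamma^\ell\ge1/2$. From any history the discounted number $w$ of remaining pulls is deterministic, with
$$w\ge\frac{\gamma^\ell}{1-\gamma^\ell}\ge\frac H{4n}.$$
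A pull that enters the first path earns $J:=\gamma+\dots+\gamma^n\ge n/2$.

We use the hypotheses of Mannor and Tsitsiklis (2004), with $\Delta:=40\epsilon/H\le1/(4H)$. In $M_0$, arm $0$ enters the first path with probability $1/2+\Delta$, and all other arms do so with probability $1/2$. For $i\ne0$, the MDP $M_i$ differs only in that arm $i$ has probability $1/2+2\Delta$.

Fix a history, and let $T_j$ be the expected discounted number of remaining pulls of arm $0$ in $M_j$. The loss is $\Delta J(w-T_0)$ in $M_0$, and at least $\Delta JT_i$ in $M_i$. Coupled runs separate with probability at most $2\Delta$ per pull, so
$$|T_0-T_i|\le2\Delta w\frac{\gamma^\ell}{1-\gamma^\ell}\le2\Delta Hw\le w/2.$$
The losses sum to at least $\Delta H/16>2\epsilon$. Thus every history is a mistake in $M_0$ or in $M_i$.

Suppose a policy makes at most $N$ mistakes with probability at least $1-\delta$ in all these MDPs. The first $2N$ steps contain at most $2N/n+1$ pulls. Under $M_0$, some arm $i\ne0$ receives at most $(2N/n+1)/(n|A|-1)$ of them in expectation.

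Apply Fact 15 to $M_0$, $M_i$ and the event that at least $N+1$ of the first $2N+1$ histories are mistakes in $M_i$. Since $\Delta\le1/32$, we have $\mathrm{kl}(1/2,1/2+2\Delta)\le9\Delta^2$, and so
$$\frac{2N}n+1\ge\frac{n|A|-1}{9\Delta^2}\log\frac1{4\delta}.$$
The right side exceeds $2$, and the result follows. ∎

## B Technical Results

**Fact 14.** *If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then*
$$\mathbf P\left\{\big|\sqrt{\hat p}-\sqrt p\big|>\sqrt{L/n}\right\}\le2e^{-L}.$$

This is Chernoff's bound $e^{-n\,\mathrm{kl}(x,p)}$ for each tail, combined with $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$.

**Fact 15.** *Let $\mathbf P$ and $\mathbf P'$ be the laws of one policy under transitions $p$ and $p'$. Let $\sigma$ be a stopping time that is finite $\mathbf P$-almost surely, and let $E$ be an event determined by time $\sigma$. Then*
$$\mathbf P(E^c)+\mathbf P'(E)\ge\tfrac12\exp\Big(-\mathbf E_{\mathbf P}\sum_{t<\sigma}\mathrm{KL}(p_{s_t,a_t},p'_{s_t,a_t})\Big).$$

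This is the Bretagnolle–Huber inequality with the chain rule for relative entropy (Lattimore and Szepesvári, 2020, Chapters 14 and 15).

**Lemma 16.** *Let $p,q\in\mathcal P(s,a)$, $n:=\max\{1,n(s,a)\}$ and $0\le f\le H$. Then*
$$|(q-p)\cdot f|\le2\sqrt{\beta\operatorname{Var}_pf/n}+\beta H/n.$$

**Proof.** The case $n(s,a)=0$ holds because $\beta\ge1$. Otherwise put $\eta:=2\sqrt{L/n}$. Then $|\sqrt{q(y)}-\sqrt{p(y)}|\le\eta$, so $|q(y)-p(y)|\le2\eta\sqrt{p(y)}+\eta^2$. Multiply by $|f(y)-p\cdot f|$ and sum over the at most $K$ successors. By Cauchy–Schwarz the sum is at most $2\eta\sqrt{K\operatorname{Var}_pf}+K\eta^2H$, which is the stated bound. ∎

## C Proof of Lemma 8

The idea is to let $u$ be the least non-negative function that accounts for the drift of $f$, truncated at $2$. A large gap among the values of $u$ would expose a cliff.

**Construction.** For $s\in X$ and $a\in A$ define
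$$d(s,a):=\min\{2,\ f(s)-p_{s,a}\cdot f\}\in[-1,2].$$
Let $p'_{s,a}$ be $p_{s,a}$ conditioned on $X$. If $p_{s,a}(X)=0$, let it be a point mass in $\Gamma(s,a)\cap X$, which is non-empty because $X$ is a trap. Since $f$ is largest at $\top$, we have $p'_{s,a}\cdot f\le p_{s,a}\cdot f$. The restriction of $f$ to $X$ therefore solves the system
$$u\ge0,\qquad u(s)\ge d(s,a)+p'_{s,a}\cdot u\quad\text{for all }s\in X,\ a\in A.\tag{7}$$

The right side is monotone in $u$, so the pointwise infimum of all solutions is a solution. Call it $u$. Then $u\le f$. Also $\min u=0$, since otherwise we could subtract a constant. Call a pair *tight* if it satisfies (7) with equality.

**Bounding the range.** Suppose $\max u>2|X|$. Then two consecutive values of $u$ differ by more than $2$. So $X$ splits into non-empty sets $B$ and $U$ with
$$\min_Uu>\max_Bu+2.$$

For $s\in B$ and any $a$, (7) gives $p'_{s,a}\cdot u\le u(s)+1<\min_Uu$. The pair thus has a successor in $B$, and $B$ is a trap.

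For a tight pair with $s\in U$ we have $p'_{s,a}\cdot u\ge u(s)-2>\max_Bu$. Hence $p'_{s,a}$ gives positive probability to some state of $U$.

Form a directed graph on $U$, with an edge from $s$ to $y$ whenever $p'_{s,a}(y)>0$ for some tight pair $(s,a)$. Let $C$ be a bottom component of this graph.

Suppose every tight pair at a state of $C$ has $p'_{s,a}(C)=1$. Lower $u$ on $C$ by a small constant. It stays non-negative because $u>2$ on $U$. Tight constraints in $C$ are preserved, slack constraints in $C$ still hold, and constraints outside $C$ can only become easier. This contradicts minimality.

Some tight pair $(s,a)$ with $s\in C$ therefore has a $p'$-successor outside $C$. As $C$ is a bottom component, that successor lies in $B$. The pair also has a $p'$-successor in $U$. This one lies in $C$, and so can reach $s$ inside $X\setminus B$. We have found a cliff, contrary to assumption. Hence $u\le2|X|\le2|S|$.

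**The drift bounds.** Set $u(\top):=0$ and $g:=f-u$. For $s\in X$,
$$p_{s,a}\cdot u\le p'_{s,a}\cdot u\le u(s)-d(s,a)\le u(s)+1.$$
It follows that
$$g(s)-p_{s,a}\cdot g\le f(s)-p_{s,a}\cdot f-d(s,a)=\big(f(s)-p_{s,a}\cdot f-2\big)_+.$$
Both inequalities are trivial at the absorbing state $\top$. ∎
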